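# The Target Alignment of Predictive Coding in Deep Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding (PC) learns without interference in a deep linear network when the overlap between pre- and post-inference activity is the same in every layer. Norm-preserving initialisation has been recommended as a way to approach this condition. We ask what the overlaps actually are. For wide random networks we compute them, and the resulting target alignment, exactly for every depth, width profile and choice of weight variances. Under norm-preserving initialisation, the overlap in layer $l$ of $L$ approaches $\cos^2(\pi l/2L)$, and alignment tends to about $0.66$, against $0.61$ for backpropagation (BP). This initialisation is a phase boundary: sufficiently deep PC is less aligned than BP at every smaller variance, and more aligned at every larger one. We also find all the variance schedules that give unmodified PC perfect alignment.

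## 1 Introduction

Target alignment is the cosine between a network's output error and the change in output caused by a weight update. Song et al. [2] introduced it to explain why PC can learn faster than BP. Oliviers, Lominadze and Bogacz [1] then showed that, in a deep linear network (DLN), PC's interference is controlled by one scalar per layer: the overlap $s_l$ between inferred and feedforward activity. Equal overlaps give perfect alignment. Assuming that the overlaps are roughly equal, they conclude that PC is better aligned than BP, particularly at depth, and they recommend initialisations that preserve activity norms.

However, inference must cancel the network's current prediction, so it pushes each layer against its own feedforward activity. The overlap can therefore be far smaller than the squared feedforward norm. We determine the size of this effect and its consequences.

### Summary of contributions

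- We derive an exact formula for the target alignment of PC and BP in wide random DLNs.
- We find three regimes at large depth, and show that PC's advantage can reverse.
- We characterise the initialisations that make PC interference-free without any rescaling.
- We show that at fixed width, a very deep PC network increases its loss half of the time.

## 2 Background and Related Work

### 2.1 Predictive coding in deep linear networks

Write $W_{j:i}=W_j\cdots W_i$, with empty products equal to $I$. For input $x$ and target $y$, let $\hat x_l=W_{l:1}x$, $\hat y=\hat x_L$ and $r=y-\hat y$. Inference minimises $\frac12\sum_l\|x_l-W_lx_{l-1}\|^2$ with $x_0=x$ and $x_L=y$ clamped. Its equilibrium satisfies

$$\epsilon_l=x_l^*-W_lx_{l-1}^*,\qquad \epsilon_l=W_{l+1}^\top\epsilon_{l+1}\quad(l<L).\tag{1}$$

Put $P_l=W_{L:l+1}W_{L:l+1}^\top$ and $S=\sum_{l=1}^LP_l\succeq I$. Equation (1) forces $S\epsilon_L=r$, so its solution is unique [3, 4]. The rate of change $\delta$ of the prediction under each learning rule is [1]

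$$\delta_{\rm PC}=\sum_{l}s_lP_lS^{-1}r,\quad s_l=x_{l-1}^{*\top}\hat x_{l-1},\qquad \delta_{\rm BP}=\sum_l\|\hat x_{l-1}\|^2P_lr.\tag{2}$$

Target alignment is $\cos\angle(r,\delta)$.

### 2.2 Random initialisation

Layer $l$ has width $n_l$. The weights are independent, centred, and Gaussian or uniform, with variance $g_l/n_l$ in $W_l$. We call $g_l>0$ the *gain* and put $G=g_1\cdots g_L$. Independently of the weights and of each other, $x\sim\mathcal N(0,I/n_0)$ and $y\sim\mathcal N(0,\sigma^2I/n_L)$, with $\sigma>0$.

In the *wide limit*, $L\ge2$ is fixed, all widths diverge, and $n_{l-1}/n_l\to\rho_l\in(0,\infty)$. Square networks have $\rho_l=1$. The single-step experiments of [1] on square networks have $\sigma=1$, with gain $1$ (norm-preserving) or $1/3$ (Kaiming uniform).

### 2.3 Wide networks and free probability

Earlier wide limits of PC keep the output dimension fixed, and PC then reduces to BP under the usual feature-learning parameterisations [4, 5]. Here the output is as wide as the hidden layers, as in [1], and the two rules remain different.

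Free probability has been used to study the spectra of network Jacobians [6] and of the single-sample Fisher matrix, which governs $\delta_{\rm BP}$ [7]. The matrix $S$ follows the matrix Kesten recursion [8], whose stationary large-width form is a free perpetuity [9]. Equation (3) below is a subordination recursion of the kind used in that literature. Spectra do not determine alignment, because $r$, $S$ and the $P_l$ all depend on the same weights. We therefore solve the inference problem itself, in Voiculescu's Fock-space model of random matrices [10].

## 3 Results

### 3.1 Target alignment is exactly solvable in wide networks

The answer uses two scalar systems. In the first, $p_0=0$, $p_L=1$, $0<p_l<1$ otherwise, $\beta_l>0$, and $m_l=1-p_l$:

$$p_l=\rho_lp_{l-1}+\beta_l\quad(1\le l\le L),\qquad \beta_l=g_{l+1}m_l\beta_{l+1}\quad(1\le l<L).\tag{3}$$

The second is linear, with $q_0=G$ and $h_L=\sigma^2$:

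$$q_l=m_l^2q_{l-1}+p_l^2h_l,\qquad h_l=\rho_{l+1}(h_{l+1}+q_l)\quad(1\le l<L).\tag{4}$$

Finally, starting from $t_0=0$ and $T_L=0$, define

$$t_l=\rho_lt_{l-1}+1/g_l,\qquad T_{l-1}=t_l+m_lT_l,\qquad w_l=t_l-p_lT_l=T_{l-1}-T_l.\tag{5}$$

> **Theorem 1 (Exact overlaps and alignment).** Systems (3) and (4) have unique solutions. In the wide limit, in probability,
> $$s_l\to\prod_{j<l}g_jm_j=\frac{g_1\beta_1}{g_l\beta_l},$$
> and the target alignment of PC converges to
> $$\mathrm{TA}_{\rm PC}=\frac{GT_0+\sigma^2t_L}{\sqrt{(G+\sigma^2)\big(GT_0^2+\sum_{l=1}^Lw_l^2h_l\big)}}.\tag{6}$$
> The limit $\mathrm{TA}_{\rm BP}$ is given by (4)–(6) with $p_1=\dots=p_{L-1}=0$.

Appendix A gives the proof. In a square network, $\beta_l$ is the limiting normalised trace of $P_lS^{-1}$, which is the share of an isotropic error absorbed by layer $l$. With a common gain, Theorem 1 says that **the quantity that is constant across layers is $s_l\beta_l$**. The layers that absorb most error have the smallest overlap.

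The table evaluates the limits for square networks with $\sigma=1$. Brackets give the width-512 means tabulated in the appendix of [1], whose "depth" is $L-1$. "S-only" is their ablation that replaces $s_l$ by $\|\hat x_{l-1}\|^2$, which Appendix A also covers.

| $L$ | 2 | 3 | 5 | 9 | 13 |
|---|---|---|---|---|---|
| BP, $g=1$ | .913 (.912) | .850 (.846) | .778 (.777) | .715 (.711) | .687 (.675) |
| BP, $g=1/3$ | .895 (.896) | .802 (.797) | .674 (.672) | .533 (.528) | .454 (.463) |
| S-only, $g=1/3$ | .973 (.972) | .922 (.917) | .800 (.797) | .610 (.603) | .501 (.506) |
| PC, $g=1$ | .993 (1.000) | .980 (1.000) | .948 (.999) | .891 (.990) | .850 (.980) |
| PC, $g=1/3$ | .959 (.972) | .893 (.918) | .760 (.806) | .580 (.573) | .480 (.161) |

The first three rows agree closely. The PC rows do not: at small depth, the reported PC values nearly coincide with the reported S-only values. We have not identified the cause, so we give an independent check of our value for $L=2$ and $g=1$.

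In that case $x_1^*=(I+W_2^\top W_2)^{-1}(\hat x_1+W_2^\top y)$. The Marchenko–Pastur law gives $s_2\to\varphi=(\sqrt5-1)/2$, while $s_1\to1$. Hence $\delta_{\rm PC}=r-(1-\varphi)S^{-1}r+o(1)$. Given $W_2$, the covariance of $r$ is $S/n_2$, so $\|r\|^2\to2$, $r^\top S^{-1}r\to1$ and $\|S^{-1}r\|^2\to\varphi$. The alignment is $0.9935$, as (6) predicts.

### 3.2 The advantage of PC can reverse in deep networks

Consider square networks with a common gain $g$. We take the wide limit first and then let $L\to\infty$.

> **Theorem 2 (Three regimes of depth).**
>
> **(a)** If $g<1$, there is $\Pi_g\in(0,1)$ such that
> $$\mathrm{TA}_{\rm PC}\sim\sqrt{3\Pi_g/L},\qquad \mathrm{TA}_{\rm BP}\sim\sqrt{3/L}.$$
> **(b)** If $g=1$, then uniformly in $l$,
> $$s_l=\cos^2\frac{\pi l}{2L}+O\Big(\frac{\log L}{L}\Big).$$
> Moreover, with the positive constants $c_0,c_1$ defined in (16),
> $$\mathrm{TA}_{\rm PC}\to\frac1{\sqrt{(1+\sigma^2)(1+c_0+c_1\sigma^2)}},\qquad \mathrm{TA}_{\rm BP}\to\sqrt{\frac{3}{4(1+\sigma^2)}}.$$
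> **(c)** If $g>1$, then $\liminf\mathrm{TA}_{\rm PC}>\sqrt3/2=\lim\mathrm{TA}_{\rm BP}$.

Appendix B gives the proof. Numerically, $c_0\approx0.02$, $c_1\approx0.14$ and $\Pi_{1/3}\approx0.92$. No proof uses these decimals.

Under norm-preserving initialisation, the overlaps thus sweep the whole interval from one to zero. For $\sigma=1$, the alignments of PC and BP tend to about $0.66$ and $0.61$. Their order reverses for large targets, numerically for $\sigma$ above about $1.5$. Under Kaiming initialisation, BP eventually wins for every $\sigma$, although for $\sigma=1$ only beyond the depths in the table.

### 3.3 Initialising PC for perfect alignment

The rescaling in [1] removes interference using sample-dependent learning rates. At initialisation, the same result can be obtained through the weight variances alone.

> **Theorem 3 (Interference-free initialisations).** Put $g_0=1$. Then $\mathrm{TA}_{\rm PC}=1$ if and only if, for some $c>0$,
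> $$g_l\big[1-\rho_l(1-1/g_{l-1})\big]=\begin{cases}1+c,&1\le l<L,\\ c,&l=L.\end{cases}\tag{7}$$
> Such gains exist for every depth and width profile. For square networks they are
> $$g_l=(1+c)^l\quad(l<L),\qquad g_L=c(1+c)^{L-1},$$
> and they satisfy $\|\hat x_{L-1}\|^2\to\beta_L^{-L/2}$.

Appendix C gives the proof. The last identity is the price of perfect alignment. If the hidden layers are to absorb half of the error, so that $\beta_L=1/2$, the squared activity norm must grow by $2^{L/2}$. Keeping it bounded leaves the hidden layers a total share of $O(1/L)$.

### 3.4 Target alignment at fixed width

Taking the depth to infinity first is less favourable to PC.

> **Theorem 4 (Fixed width).** Fix a common width $n$ and a common gain $g\le1$, and let the weights be Gaussian. As $L\to\infty$, the probability that PC has negative target alignment tends to $1/2$.

Appendix D gives the proof. By (2), the alignment of BP is almost surely positive. The theorem is consistent with the large variability that [1] reports for deep Kaiming networks.

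> **Takeaway: when is unmodified PC aligned at initialisation?**
> - Preserving activity norms does not preserve overlaps.
> - In wide, very deep networks, PC beats BP above gain one and loses below it.
> - Perfect alignment in a square network requires geometrically increasing hidden gains.

## 4 Conclusion and Future directions

The overlaps that control interference in PC obey an exact law. It determines when the equal-overlap assumption of [1] holds and how much alignment is lost when it fails. The rescaling theorems of [1] are unaffected, and our results show that rescaling matters even under norm-preserving initialisation.

### 4.1 Limitations and future directions

We treat one infinitesimal update on one sample, in a linear network at initialisation, with a target independent of the weights. We make no claim about whole training runs, and we ran no new simulations. Orthogonal weights, nonlinear networks and depth proportional to width remain to be analysed.

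# Appendix

## A Proof of Theorem 1: exact overlaps and alignment

**Solving (3).** Run the recursion forwards from $\beta_1>0$. Suppose that $p_1,\dots,p_l<1$ exactly when $\beta_1\in(0,b_l)$, and that $p_l$ increases continuously from $0$ to $1$ on this interval. This holds for $l=1$. Then $\beta_{l+1}$ and $p_{l+1}$ increase continuously from $0$ to $\infty$ on it, so $p_{l+1}=1$ at a unique point $b_{l+1}<b_l$. By induction, the unique solution has $\beta_1=b_L$.

**The limiting network.** Write $W_l=\sqrt{g_l}\,C_l$. We use two standard random matrix facts (see [10–12] for the second).

1. The norms $\|C_l\|$ are bounded by a constant with probability tending to one.
2. Let $Z$ be a product of factors $C_l,C_l^\top$ that maps a layer to itself. Its normalised trace converges in probability to a sum over the non-crossing pairings that match each $C_l$ with a $C_l^\top$. A pairing contributes the product of its pair weights, which are $1$ if $C_l$ acts first and $\rho_l$ otherwise.

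Let $\mathcal H_l$ be the Hilbert space whose orthonormal basis consists of the finite nearest-neighbour walks on $\{0,\dots,L\}$ that start at $0$ or $L$ and end at $l$. The isometries $U_l:\mathcal H_{l-1}\to\mathcal H_l$ and $D_l:\mathcal H_l\to\mathcal H_{l-1}$ append an up step and a down step. In this model, set

$$C_l=U_l+\sqrt{\rho_l}\,D_l^*.$$

Let $x$ be the empty walk at $0$, and let $y$ be $\sigma$ times the empty walk at $L$. Then $D_{l+1}^*U_l=0$, $D_1^*x=0$ and $U_L^*y=0$.

Each factor of $Z$ either appends a step or deletes the last one. Hence $\langle x,Zx\rangle$ and $\sigma^{-2}\langle y,Zy\rangle$ equal the pairing sums in fact 2, and $\langle y,Zx\rangle=0$ for products from layer $0$ to layer $L$. At finite width, Gaussian quadratic forms concentrate on normalised traces and the mixed forms vanish, so they have these same limits. By fact 1 and $S\succeq I$, we can approximate $S^{-1}$ in norm by polynomials in $S$. All the inner products we need therefore converge to their values in the model.

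**Solving inference.** Put $z_0=\sqrt G\,x$ and $\xi_L=y$. Given $\xi_l\in\operatorname{ran}D_{l+1}$ for $1\le l<L$, define

$$e_l=\xi_l-U_lz_{l-1},\qquad z_l=U_lz_{l-1}+p_le_l=m_lU_lz_{l-1}+p_l\xi_l.$$

We seek a fixed point of the affine map $\xi\mapsto\xi'$, where $\xi'_l=\sqrt{\rho_{l+1}}D_{l+1}e_{l+1}$. Orthogonality gives

$$\|z_l\|^2=m_l^2\|z_{l-1}\|^2+p_l^2\|\xi_l\|^2,\qquad \|\xi_l'\|^2=\rho_{l+1}(\|\xi_{l+1}\|^2+\|z_l\|^2).$$

Let $K_0=1$ and $K_l=m_lK_{l-1}/\rho_l$. Consider the linear part of the map, where $z_0=0$ and $\xi_L=0$. If $\|\xi_l\|^2\le K_l$ for all $l$, then by induction

$$\|z_l\|^2\le K_l(m_l\rho_lp_{l-1}+p_l^2)\le p_lK_l,$$

and so

$$\|\xi'_l\|^2\le K_l(m_{l+1}+\rho_{l+1}p_l)=(1-\beta_{l+1})K_l.$$

The map is a contraction in a weighted maximum norm, so it has a fixed point. The same inequalities show that (4) has a unique solution, which is nonnegative for nonnegative boundary data. At the fixed point, $q_l=\|z_l\|^2$ and $h_l=\|\xi_l\|^2$.

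For $1\le l<L$, any $v\in\mathcal H_{l-1}$ and any scalar $t$, the fixed point satisfies

$$\begin{aligned}C_{l+1}^*e_{l+1}&=\xi_l-z_l=m_le_l,\\ C_{l+1}(U_lv+te_l)&=U_{l+1}(U_lv+te_l)+\rho_{l+1}te_{l+1}.\end{aligned}\tag{8}$$

The second identity, together with $C_1x=U_1x$, gives $z_l-C_lz_{l-1}=\beta_le_l$. Put $\nu_l=g_{l+1}\cdots g_L$ and $x_l^*=z_l/\sqrt{\nu_l}$. Then $x_0^*=x$, $x_L^*=y$ and $\epsilon_l=\beta_le_l/\sqrt{\nu_l}$. The first identity and (3) give $W_{l+1}^*\epsilon_{l+1}=\epsilon_l$. This is therefore the unique solution of (1).

Since $\hat x_l=\sqrt{g_1\cdots g_l}\,U_l\cdots U_1x$, we obtain $s_{l+1}=\prod_{j\le l}g_jm_j$. By (3), $g_ls_l\beta_l$ does not depend on $l$.

**The change in prediction.** Equation (2) reads $\delta=\sum_ls_l\beta_lC_{L:l+1}e_l$. For arbitrary scalars $s_l$, repeated use of (8) gives

$$\delta=\sum_l\tilde t_l\,U_L\cdots U_{l+1}e_l,\qquad \tilde t_l=\rho_l\tilde t_{l-1}+s_l\beta_l,\quad \tilde t_0=0.$$

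This covers the S-only ablation. Taking a single nonzero $s_l$ and pairing with $y$ gives the trace interpretation of $\beta_l$.

For PC, $s_l\beta_l\propto1/g_l$, so $\tilde t_l\propto t_l$. Expanding each $z_{l-1}$ yields, up to a positive factor,

$$\delta=-T_0\hat y+\sum_{l=1}^Lw_l\,U_L\cdots U_{l+1}\xi_l.\tag{9}$$

These terms are mutually orthogonal. Indeed, $\hat y$ is supported on the straight walk and $\xi_L=y$ on the empty walk. For $l<L$, term $l$ is supported on walks that end with a down step followed by exactly $L-l$ up steps. Since $r=y-\hat y$ and $w_L=t_L$, formula (6) follows.

For BP, set $p_l=0$ for $l<L$, and solve the fixed-point equation by backward substitution. Then $e_L=r$, and (8) gives $e_l=C_{L:l+1}^*r$. Thus $\delta_{\rm BP}=G\sum_lg_l^{-1}C_{L:l+1}e_l$, and the same expansion applies. ∎

## B Proof of Theorem 2: the deep limit

Formula (6) is invariant under rescaling $t$, so we take $t_l=l$. For BP, $w_l=l$, $T_0=L(L+1)/2$ and $h_l=\sigma^2+G(L-l)$. Hence

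$$\mathrm{TA}_{\rm BP}^2=\frac{3L\,(G(L+1)+2\sigma^2)^2}{2(L+1)(2L+1)(G+\sigma^2)(GL+\sigma^2)},\qquad G=g^L.$$

This gives all three claims about BP.

### B.1 Preliminary estimates

For PC, $p_l=\beta_1+\dots+\beta_l$ is increasing. Put $\mu_l=m_1\cdots m_{l-1}$. Then

$$s_l=g^{l-1}\mu_l=\beta_1/\beta_l,\qquad T_l=\sum_{j>l}j\mu_j/\mu_{l+1},\qquad T_{L-k}\le kL.$$

Split $h=Gh^x+\sigma^2h^y$, and likewise $q$. The two parts solve (4) with $(q_0,h_L)=(1,0)$ and $(0,1)$.

**Input part.** We claim that $p_lh^x_l\le m_lq^x_{l-1}$. This holds at $l=L$. If it holds at $l+1$, then

$$p_lh_l^x\le p_{l+1}(h^x_{l+1}+q^x_l)\le q_l^x=m_l^2q^x_{l-1}+p_l^2h^x_l,$$

which rearranges to the claim at $l$. Substituting the claim in (4) gives $q^x_l\le m_lq^x_{l-1}$, so

$$q_l^x\le\mu_{l+1},\qquad h_l^x\le\sum_{j>l}\mu_j.\tag{10}$$

**Target part.** Put $\omega_0=0$ and $\omega_l=q^y_l/h^y_l$. By (4),

$$h^y_{l+1}=(1-\omega_l)h^y_l,\qquad \omega_l=\Phi_l(\omega_{l-1}),\qquad \Phi_l(\omega)=\frac{m_l^2\omega}{1-\omega}+p_l^2.\tag{11}$$

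The map $\Phi_l$ sends $[0,p_l]$ into itself, with derivative in $[m_l^2,1]$. In particular, $\omega_l\le p_l$.

**The top layers when $g\le1$.** For $g<1$, summing $\beta_j\le g\beta_{j+1}$ gives $p_l\le gp_{l+1}$, so $p_{L-k}\le g^k$.

For $g=1$, we have $\beta_l=\beta_1+\sum_{j<l}p_j\beta_{j+1}$. As $\beta$ is increasing, each summand lies between $\frac12p_j(p_{j+1}-p_{j-1})$ and $\frac12(p_{j+1}^2-p_j^2)$. Therefore

$$\beta_1+\tfrac12p_{l-1}p_l\le\beta_l\le\beta_1+\tfrac12p_l^2.\tag{12}$$

It follows that $1/p_{l-1}-1/p_l\ge\frac12$, and so $p_{L-k}\le2/(k+2)$.

Running (3) backwards gives $m_{L-k}=M_k(\beta_L)$. Here $M_k$ is a polynomial with nonnegative coefficients, independent of $L$, and increasing in $k$. Since $M_L(\beta_L)=1$, the number $\beta_L$ decreases with depth. Thus $p_{L-k}$ has a limit $\bar p_k$, and $0<\bar p_1<1$.

Replacing $\omega_{L-K}$ by zero in (11) changes later terms by at most $p_{L-K}$, which tends to zero with $K$ uniformly in $L$. So $\omega_{L-k}$ also has a limit $\bar\omega_k$, and $\bar\omega_1\ge\bar p_1^2>0$.

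### B.2 Gain below one

Define $\Pi_g=\prod_{k\ge1}(1-\bar\omega_k)\in(0,1)$. By (11) and $\omega_{L-k}\le g^k$, the $h_l^y$ are bounded and tend to $1/\Pi_g$ as $L-l\to\infty$. Also $w_{L-k}=L-k+O(Lkg^k)$. Hence $\sum_lw_l^2h^y_l\sim L^3/(3\Pi_g)$. Every term of (6) containing $G$ is exponentially small, which proves (a).

### B.3 Gain one

**The overlaps.** Write $\beta_1=2\kappa^2$ and $p_l=2\kappa\tan\theta_l$, with $\theta_l\in[0,\pi/2)$. By (12),

$$\tan(\theta_l-\theta_{l-1})=\frac{\kappa\beta_l}{\beta_1+p_{l-1}p_l/2}\in[\kappa,\ \kappa(1+p_l)].$$

The lower bound gives $\kappa=O(1/L)$. Since $\sum_lp_l=O(\log L)$, it follows that $\theta_l=\kappa l+O(\log L/L)$. As $\theta_L=\pi/2-O(\kappa)$,

$$\kappa L\to\frac\pi2,\qquad \theta_l=\frac{\pi l}{2L}+O\Big(\frac{\log L}L\Big).$$

By (12) again, $\cos^2\theta_l\le s_l\le\cos^2\theta_{l-1}$. This proves the overlap law.

**The coefficients.** Below, limits with $\kappa l\to\theta$ are locally uniform on $[0,\pi/2)$. Riemann sums give

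$$\kappa^2T_0\to\tau=\frac{\pi^2-4}{16},\qquad \kappa w_l\to w(\theta)=\theta-\frac{2\sin\theta}{\cos^3\theta}\int_\theta^{\pi/2}u\cos^2u\,du.\tag{13}$$

The bounds on $p_{L-k}$ and $T_{L-k}$ also give $|w_l|\le2L$.

In the variables $(q,\kappa h)$, recursion (4) is an Euler scheme with step $\kappa$ and coefficient error $o(\kappa)$ for the linear system

$$q'=-4q\tan\theta+4f\tan^2\theta,\qquad f'=-q.$$

Substitution verifies the two solutions $f=\sin\theta\cos\theta$ and $f=H(\theta):=\cos^2\theta+\theta\sin\theta\cos\theta$. Their initial values $(q,f)$ are $(-1,0)$ and $(0,1)$.

**Input part.** By (10), $\kappa h_1^x$ is bounded. Along a subsequence on which it tends to $a$, we have $\kappa h_l^x\to f=aH-\sin\theta\cos\theta$. By (10), $0\le-f'\le\cos^2\theta$. This forces $f'(\pi/2)=0$, so $a=2/\pi$. Thus, along the full sequence,

$$\kappa h_l^x\to\tfrac2\pi H(\theta)-\sin\theta\cos\theta.\tag{14}$$

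**Target part.** The same scheme gives $h^y_l/h^y_1\to H(\theta)$. It remains to find $h_1^y$.

By (12), $\beta_l=p_l^2/2+O(\beta_1+p_l^3)$. Also $\Phi_l(p_l/2)=p_l/2+p_l^2/(4-2p_l)$ and $\Phi_l'=1+O(p_l)$. Therefore

$$\Phi_l(p_{l-1}/2)=p_l/2+O(\beta_1+p_l^3).$$

Each $\Phi_l$ is 1-Lipschitz, so we may sum these errors. With $k=L-l$, this gives $\omega_l=p_l/2+O(L^{-1}+k^{-2})$, and hence

$$\psi_l:=\log\frac{1-\omega_l}{\sqrt{m_l}}=O(L^{-1}+k^{-2}).$$

Split $\sum_{l<L}\psi_l$ into three ranges.

- Over $k\ge\varepsilon L$, use $\sum_{j<l}\psi_j=\log\big(h_l^y/(h_1^y\sqrt{\mu_l})\big)$. The sum tends to $\log(H(\theta)/\cos\theta)$ at $\theta=(1-\varepsilon)\pi/2$, which tends to $\log(\pi/2)$ as $\varepsilon\to0$.
- Over $K<k<\varepsilon L$, the sum is $O(\varepsilon+1/K)$.
- Over $k\le K$, each term converges, to a limit that is $O(k^{-2})$.

Since $h_L^y=1$ and $\mu_L=2\kappa^2/\beta_L$, we conclude that

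$$\kappa h_1^y=\sqrt{\beta_L/2}\;e^{-\sum_{l<L}\psi_l}\to\Lambda:=\frac{\sqrt{2(1-\bar p_1)}}{\pi}\prod_{k\ge1}\frac{\sqrt{1-\bar p_k}}{1-\bar\omega_k}\in(0,\infty).\tag{15}$$

Numerically, $\Lambda\approx0.35$.

**The alignment.** Both $\kappa w_l$ and $\kappa h_l\le\kappa h_1$ are uniformly bounded. Dominated convergence with (13)–(15) gives $T_0^{-2}\sum_lw_l^2h_l\to c_0+c_1\sigma^2$, where

$$c_0=\frac1{\tau^2}\int_0^{\pi/2}w^2\Big(\frac2\pi H-\sin\theta\cos\theta\Big)d\theta,\qquad c_1=\frac{\Lambda}{\tau^2}\int_0^{\pi/2}w^2H\,d\theta.\tag{16}$$

Both are positive, because $w\not\equiv0$ and the factors multiplying $w^2$ are positive on $(0,\pi/2)$. Finally $t_L/T_0\to0$, so (6) proves (b).

### B.4 Gain above one

**The bottom layers.** Put $u_l=gm_l-1$, which decreases from $g-1$ to $-1$. By (3),

$$g\beta_l=u_{l-1}-u_l,\qquad g\beta_l-g\beta_{l+1}=u_l(u_l-u_{l+1}).$$

Sum the second identity from $l$ over the indices with $u_j>0$, and compare with $\int u\,du$. This gives $g\beta_l\ge\max(u_l,0)^2/2$. As $u_1=g-1-g\beta_1$, the number $\beta_1$ is bounded away from zero. So $\mu_l$ decays geometrically and $w_l=O(l)$, uniformly in $L$.

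**The target part is negligible.** For $d_l=p_l-\omega_l$, equation (11) becomes

$$1/d_l=1/(d_{l-1}+\beta_l)+1/m_l.$$

Hence $m_l/d_l\le l+1/\beta_1$. Writing $1-\omega_j=m_j(1+d_j/m_j)$ and telescoping,

$$h_l^y\le\frac{\mu_l}{\mu_L}\cdot\frac{l+1/\beta_1}{L+1/\beta_1}.$$

Since $G\mu_L=g\beta_1/\beta_L\ge\beta_1$, we obtain $G^{-1}\sum_lw_l^2h^y_l=O(1/L)$.

By Appendix A, $\beta_1$ decreases with $L$. Thus $p_l,\beta_l,\mu_l,T_l$ and $w_l$ converge for fixed $l$, and from now on all symbols denote these limits. Put $M=\sum_l\mu_l$, so that $\sum_{l\ge1}\sum_{j>l}\mu_j=T_0-M$. Then (6), (10) and dominated convergence give

$$\limsup\mathrm{TA}_{\rm PC}^{-2}\le1+\frac{T_0-M}{T_0^2}\,\sup_lw_l^2.\tag{17}$$

**The limiting profile.** Since $\sum_l\beta_l\le1$, every $u_l$ is positive: otherwise $\beta$ would eventually be nondecreasing. So $\beta_l\downarrow0$, $u_l\downarrow0$ and $p_l\uparrow p_*=1-1/g$. Moreover,

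$$g\beta_l=\sum_{j\ge l}u_j\,g\beta_{j+1}\le\tfrac12\sum_{j\ge l}u_j(u_{j-1}-u_{j+1})=\tfrac12u_{l-1}u_l.$$

Dividing by $u_{l-1}u_l$ and summing gives

$$1/u_l\le1/u_0+l/2.\tag{18}$$

**Bounding $w_l$.** For $l\geq1$, let $V_l=(l+c)/p_l$, so that $l+m_lV_l=V_l-c$. Compare this with $T_{l-1}=l+m_lT_l$ and iterate, using the geometric decay of $\mu$. If $V_l-V_{l-1}\ge c$ for all $l\ge2$, then $V\le T$. If the reverse inequality holds for all $l\ge2$, then $V\ge T$.

The first case holds for $c=0$, because $p$ is concave. For $c=1/p_*$, the second case is equivalent to $u_lp_{l-1}/p_*\le(l-1+c)g\beta_l$. This holds because (18) gives $p_{l-1}/p_*\le1-u_l/u_0\le lu_l/2$, and $u_l^2/2\le g\beta_l$. Therefore $-1/p_*\le w_l\le0$.

**Bounding $T_0$ and $M$.** Put $a=2/(g-1)$ and $\eta=2/(g+1)$. By (18),

$$g^{l-1}\mu_l=\prod_{j=1}^{l-1}(1+u_j)\ge\frac{(l+a)(l+a+1)}{(a+1)(a+2)}\ge1+\eta(g-1)(l-1).$$

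Summing gives $X:=p_*^2T_0\ge1+2\eta$ and $p_*^2M\ge p_*(1+\eta)>1-\eta^2$. The last term of (17) is therefore at most

$$\frac{X-p_*^2M}{X^2}<\frac{X-1+(X-1)^2/4}{X^2}=\frac13-\frac{(X-3)^2}{12X^2}\le\frac13.$$

This proves (c). ∎

## C Proof of Theorem 3: interference-free initialisations

Suppose $\mathrm{TA}_{\rm PC}=1$. Every $h_l$ is positive, so (9) forces $w_l=0$ for $l<L$. By (5), $T_l=t_L$ and $t_l=p_lt_L$ for all $l<L$. Comparing the recursions for $t$ and $p$ shows that $g_l\beta_l$ equals the constant $c=1/t_L$. Then (3) gives $m_l=1/g_l$ for $l<L$. Substituting in $p_l=\rho_lp_{l-1}+\beta_l$ yields (7).

Conversely, if (7) holds, then $\beta_l=c/g_l$ and $p_l=1-1/g_l$ (for $l<L$) solve (3). All the overlaps tend to one, so $\delta_{\rm PC}=r$ in the limit.

By continuity, (7) defines positive gains for all small $c$. For $\rho_l=1$ it gives the stated geometric schedule. In that case $\beta_L=(1+c)^{-(L-1)}$ and $\|\hat x_{L-1}\|^2\to(1+c)^{L(L-1)/2}$. ∎

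## D Proof of Theorem 4: fixed width

By rotational invariance, $\log\|\hat x_l\|$ is a random walk with drift $\lambda=\frac12\mathbb E\log(g\chi_n^2/n)<0$. This is also the top Lyapunov exponent: $k^{-1}\mathbb E\log\|W_{k:1}\|\to\lambda$ [13]. Apply the law of large numbers to blocks of a large fixed length. In probability, uniformly over $i\le j\le L$,

$$\|W_{j:i+1}\|\le e^{\lambda(j-i)+o(L)},\qquad \|\hat x_{L-1}\|=e^{\lambda L+o(L)}.$$

Put $S_l=\sum_{i=1}^lW_{l:i+1}W_{l:i+1}^\top$ and $v=S^{-1}y$. By (1), $x_l^*=\hat x_l+S_lW_{L:l+1}^\top S^{-1}r$. The part of $r^\top\delta_{\rm PC}$ that is linear in $x$ is therefore

$$F=\sum_l(v^\top SP_lv)\,(v^\top W_{L:l}S_{l-1}\hat x_{l-1}).$$

Every other term is bounded by $e^{o(L)}$ times either $\|\hat x_{l-1}\|^2\|P_l\|$ or $\|\hat y\|\|W_{L:l}\|\|\hat x_{l-1}\|$. Their total is at most $e^{2\lambda L+o(L)}=o(\|\hat x_{L-1}\|)$. The law of $F$ is symmetric, since $F$ is odd in $x$. It remains to show that $\Pr(|F|\le\varepsilon\|\hat x_{L-1}\|)\to0$ as $\varepsilon\to0$, uniformly in $L$.

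Condition on $x,W_1,\dots,W_{L-1}$. Then $F/\|\hat x_{L-1}\|$ is a polynomial of degree at most eight in $(v,W_L)$. Its part of degree one in $W_L$ is $\|v\|^2v^\top W_Lb$, where $b=S_{L-1}\hat x_{L-1}/\|\hat x_{L-1}\|$ has norm at least one. Its coefficient vector is thus bounded away from zero. By compactness, the Lebesgue measure of its $\varepsilon$-sublevel set in any fixed ball tends to zero uniformly over such polynomials.

Finally, $\|S_{L-1}\|$ is tight, because reversing the order of the weights makes $S_{L-1}$ a partial sum of an almost surely convergent series. The pair $(v,W_L)$ is tight because $\|v\|\le\|y\|$. Its conditional density is uniformly bounded on each event $\|S_{L-1}\|\le K$, since $y=Sv$ and $S=I+W_LS_{L-1}W_L^\top$. These facts give the required bound. ∎
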